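\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Limits of operator-dependent semidefinite regularization:\\
a case study on sparse and low-rank recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The search for the best convex regularizer of a low-dimensional model is usually restricted to regularizers chosen before the measurement operator is known. Moment relaxations escape this restriction, because they multiply the measurement constraints by auxiliary functions of the signal. We define a class of operator-dependent regularizers in which these functions are arbitrary, and we bound its performance. Suppose that there are $r$ auxiliary functions and that the multiplied constraints are imposed with a tolerance $\eps>0$. Up to a power of $\log(rn/\eps)$, and for the worst signal of the model, every such regularizer needs $\min(k^2,n)$ Gaussian measurements for low-rank $n\times n$ matrices with $k$ nonzero rows and columns, $\min(k^2,n)$ phaseless Gaussian measurements for $k$-sparse vectors of $\bR^n$, and $n^{L/2}$ Gaussian measurements for rank-one tensors of fixed order $L$. In particular, if $k\le\sqrt n$ and if $r$ and $1/\eps$ are polynomial in $n$, the 1-norm is optimal in this class for sparse and low-rank recovery, up to logarithmic factors. The bounds use no complexity assumption. The main tool is a positivity theorem for pseudo-calibrated moment matrices built from independent samples, which holds for arbitrary auxiliary functions and without added noise.
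\end{abstract}

\section{Introduction}

Let $x_0$ belong to a low-dimensional model $\Sigma\subset\bR^d$, and let $y=Mx_0$ be a vector of $m$ linear measurements. A regularizer $R$ recovers $x_0$ if $x_0$ is the only solution of
\begin{equation}\label{eq:classical}
 \min_{Mz=y}R(z).
\end{equation}
Traonmilin and Vaiter \cite{TV} asked which $R$ is best within a class of practical regularizers, and showed that the $\ell^1$-norm is the best weighted $\ell^1$-norm for sparse vectors under several criteria (see \cite{TGV} for extensions). They pointed out that the best regularizer may depend on $M$, and set this possibility aside. They also named sparse and low-rank matrices as a model where a better regularizer should be sought.

Much is at stake for this model. A rank-one $n\times n$ matrix with $k$ nonzero rows and columns is recovered from $O(k\log n)$ Gaussian measurements by non-convex minimization, while combinations of the usual norms need about $\min(k^2,n)$ \cite{Oymak,Kliesch}. An atomic norm does better on flat signals \cite{Richard}, but no efficient way to minimize it is known. Similar gaps occur in sparse phase retrieval \cite{LiV} and for tensors \cite{Mu}.

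These lower bounds concern particular regularizers, all fixed before $M$ is seen. The strongest convex methods are of another kind. The moment hierarchy of Lasserre \cite{Lasserre} multiplies each measurement constraint by polynomials, so the convex function that it minimizes changes with the operator. We show that this freedom does not close the gaps, even when polynomials are replaced by arbitrary functions, as long as the number of functions and the inverse tolerance on the multiplied constraints are at most quasi-polynomial.

\subsection{Regularizers that depend on the operator}

We treat linear and phaseless measurements together. Let $p\in\{1,2\}$, let $a_1,\dots,a_m$ be independent standard Gaussian vectors of $\bR^d$, and observe
\begin{equation}
 y_t=\langle a_t,x_0\rangle^p,\qquad 1\le t\le m.
\end{equation}
Thus $y=Mx_0^{\otimes p}$, where $(Mz)_t=\langle a_t^{\otimes p},z\rangle$. For $p=2$ the unknown of \eqref{eq:classical} is the matrix $x_0x_0^T$. The residuals of a candidate $x$ are $e_t(x):=\langle a_t,x\rangle^p-y_t$. For a finitely supported signed measure $\mu$ on $\Sigma$, we write $\mu[f]=\sum_x\mu(x)f(x)$.

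\begin{definition}[Lift]
A lift of size $r$ is a pair of arbitrary maps $v:\Sigma\to\bR^r$ (the features) and $\phi:\Sigma\to\bR$ (the cost). A finitely supported signed measure $\mu$ on $\Sigma$ is admissible for $(M,y)$ with tolerance $\eps>0$ if
\begin{equation}\label{eq:admissible}
 \mu[1]=1,\qquad \mu[vv^T]\succeq0,\qquad \mu[(\eps\pm e_t)\,vv^T]\succeq0\quad(1\le t\le m).
\end{equation}
The associated convex regularizer is
$R_{M,y}(z):=\inf\{\mu[\phi]:\mu\text{ admissible},\ \mu[x^{\otimes p}]=z\}$.
\end{definition}

With this regularizer, \eqref{eq:classical} becomes
\begin{equation}\label{eq:lifted}
 \min\ \mu[\phi]\quad\text{subject to \eqref{eq:admissible} and }M\mu[x^{\otimes p}]=y.
\end{equation}
The data constraint is exact; the tolerance affects only its multiplied versions. The measure enters through finitely many moments, which range over a fixed affine space. Hence \eqref{eq:lifted} is a semidefinite program with $2m+1$ blocks of order $r$. We say that the lift \emph{recovers} $x_0$ if the Dirac mass at $x_0$ is optimal and every optimal $\mu$ has $\mu[x^{\otimes p}]=x_0^{\otimes p}$.

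Lifts are at least as strong as fixed semidefinite regularizers. Say that $R$ has a semidefinite representation of size $s$ if its epigraph is $\{(z,\tau):\exists w,\ \mathcal L(z,\tau,w)\succeq0\}$ for an affine map $\mathcal L$ into symmetric $s\times s$ matrices.

\begin{lemma}\label{lem:fixed}
Let $R$ have a semidefinite representation of size $s$ and be finite at $x^{\otimes p}$ for all $x\in\Sigma$. There is a lift of size $s^2$ which, for all $M$ and $\eps$, recovers every signal of $\Sigma$ that $R$ recovers.
\end{lemma}

They also cover the moment hierarchy. Suppose that $\Sigma$ is described by polynomial equations, possibly with auxiliary variables, and let $v$ list the monomials up to some degree. An admissible $\mu$ then satisfies the corresponding moment relaxation of $\{x\in\Sigma:\max_t|e_t(x)|\le\eps\}$. Quadratic residual constraints add nothing essential: if $f$ and $e_tf$ are linear combinations of features, then \eqref{eq:admissible} implies $\mu[e_t^2f^2]\le\eps^2\mu[f^2]$.

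\begin{remark}
Dependence on the operator can help. Let $\Sigma=\{\pm d^{-1/2}\}^d$ and let $v$ list the $2^d$ indicator functions. An admissible $\mu$ is a probability on the points with $\max_t|e_t|\le\eps$, so one linear measurement suffices when $\eps$ is small enough. A fixed convex regularizer needs a number proportional to $d$, since its descent cone at the vertex where it is largest contains an orthant \cite{ALMT}.
\end{remark}

\subsection{Compliance measure}

We rate a lift by its worst probability of success on signals of unit norm:
\begin{equation}
 A^m_\Sigma(v,\phi,\eps):=\inf_{x_0\in\Sigma,\ \|x_0\|=1}\bP(\text{the lift recovers }x_0).
\end{equation}
The non-uniform compliance measure of \cite{TV} is the analogous quantity for a fixed regularizer and a one-dimensional kernel.

\subsection{Optimality results}

We prove the following results.
\begin{enumerate}
\item In Section~\ref{sec:models}, we show that $A^m_\Sigma\ge1/2$ requires $\min(k^2,n)$ measurements for sparse and low-rank matrices and for sparse phase retrieval, and $n^{L/2}$ for rank-one tensors of fixed order $L$, up to a power of $\log(rn/\eps)$ (Theorem~\ref{th:models}).
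\item In Section~\ref{sec:general}, we give the bound for a general model. It depends only on the overlap of two independent signals drawn orthogonally to $x_0$ (Theorem~\ref{th:main}). It rests on a positivity theorem for truncated likelihood ratios of independent samples (Theorem~\ref{th:positivity}).
\end{enumerate}

Lower bounds against all small semidefinite programs began with Lee, Raghavendra and Steurer \cite{LRS}, who used matrix entropy to approximate a semidefinite factorization by squares of low degree. Exponential bounds were obtained recently \cite{KL,BI}. These results concern worst-case objectives over a fixed feasible set. Brown-Cohen and Raghavendra \cite{BCR} treat random instances for linear programs, again with a fixed feasible set. Random constraints have been handled for the moment hierarchy itself, by estimates specific to monomials \cite{BHK,Ghosh}. In \eqref{eq:lifted} the features are arbitrary and the feasible set depends on the random instance.

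\section{Sparse and low-rank matrices and two related models}\label{sec:models}

\begin{theorem}\label{th:models}
Let $n\ge2$, $1\le k\le n$, $m\ge1$ and $0<\eps\le1$. Let $(v,\phi)$ be a lift of size $r$ with $A^m_\Sigma(v,\phi,\eps)\ge1/2$, and put $K=\log(2rd/\eps)$.
\begin{enumerate}
\item[(i)] Let $p=1$, and let $\Sigma$ consist of the $n\times n$ matrices with at most $k$ nonzero rows, at most $k$ nonzero columns, and rank at most a given positive integer. Then
\[
 m\ge c\,\min(k^2,n)/K^{78}.
\]
\item[(ii)] Let $p=2$, and let $\Sigma$ consist of the $k$-sparse vectors of $\bR^n$. Then the same bound holds.
\item[(iii)] Let $p=1$, and let $\Sigma$ consist of the rank-one tensors of $(\bR^n)^{\otimes L}$. Then
\[
 m\ge c_L\,n^{L/2}/K^{13L+26}.
\]
\end{enumerate}
Here $c>0$ is absolute and $c_L>0$ depends only on $L$.
\end{theorem}

The powers of $K$ are not optimized. They amount to a factor $n^{o(1)}$ whenever $r$ and $1/\eps$ are at most $\exp(n^{o(1)})$.

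In case (i), the entrywise $\ell^1$-norm succeeds with $O(k^2\log n)$ measurements, and the nuclear norm succeeds with $O(n)$ when the rank is bounded \cite{CRPW}. In case (iii) with $L$ even, the nuclear norm of a square unfolding succeeds with $O(n^{L/2})$ \cite{Mu}. These norms have semidefinite representations of polynomial size, so Lemma~\ref{lem:fixed} places them in our class.

\begin{corollary}
Among lifts whose size and inverse tolerance are polynomial in $n$, the following regularizers use the smallest number of Gaussian measurements, up to a power of $\log n$: the $\ell^1$-norm in case (i) if $k\le\sqrt n$; the nuclear norm in case (i) if $k\ge\sqrt n$ and the rank is bounded; and the nuclear norm of a square unfolding in case (iii) if $L$ is fixed and even.
\end{corollary}

By Lemma~\ref{lem:fixed}, part (ii) also applies, with no tolerance involved, to every fixed semidefinite regularizer of the matrix $x_0x_0^T$. Li and Voroninski \cite{LiV} proved such a bound for combinations of the trace and the $\ell^1$-norm.

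\section{Compliance bounds based on the overlap}\label{sec:general}

\begin{definition}[Overlap]
For a finitely supported probability $\pi$ on unit vectors and $q\ge1$, let
\[
 \kappa_q(\pi):=\big(\bE\,|\langle x,x'\rangle|^{pq}\big)^{1/q},
\]
where $x$ and $x'$ are independent with law $\pi$.
\end{definition}

\begin{theorem}\label{th:main}
There is an absolute constant $K_0$ with the following property. Let $(v,\phi)$ be a lift of size $r$, let $K\ge K_0$ be an integer such that $r,m,1/\eps\le e^K$, and put $q=(8K)^{26}$. Let $x_0\in\Sigma$ be a unit vector. Let $\pi$ be a finitely supported probability on unit vectors $x\in\Sigma$ with $x\perp x_0$ and $\phi(x)\le\phi(x_0)$. Suppose that
\begin{equation}\label{eq:hyp}
 (m+q)\,\kappa_q(\pi)\le 1/128 .
\end{equation}
Then, with probability at least $1-e^{-K}$, program \eqref{eq:lifted} has a feasible point $\mu$, carried by the support of $\pi$, with $\mu[\phi]\le\phi(x_0)$.
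\end{theorem}

The estimate $\mu[x^{\otimes p}]$ is then orthogonal to $x_0^{\otimes p}$, so $A^m_\Sigma(v,\phi,\eps)\le e^{-K}$.

We construct $\mu$ by pseudo-calibration \cite{BHK}. We pretend that the data came from a signal drawn from $\pi$, write down the unnormalized posterior, and keep only the terms that involve few samples. Two things must then be proved: that the moment matrices are almost positive, and that the constraints can be met exactly.

\subsection{Positivity of pseudo-calibration}\label{sec:positivity}

This step uses no Gaussian structure. Let $\omega_1,\dots,\omega_m$ be independent samples from a probability space $\Omega$. Let $\pi$ be a probability on a finite set, and for each point $x$ of this set let $\ell_x\in L^2(\Omega)$ be a probability density. Put
\[
 \chi(x,x')=\bE[(\ell_x-1)(\ell_{x'}-1)],\qquad
 \Lambda_x^{j}=\sum_{|J|=j}\ \prod_{t\in J}(\ell_x(\omega_t)-1),\qquad
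 \Lambda_x^{\le D}=\sum_{j=0}^D\Lambda_x^j,
\]
where $J$ ranges over subsets of $\{1,\dots,m\}$. Thus $\Lambda_x^{\le D}$ is the likelihood ratio $\prod_t\ell_x(\omega_t)$ truncated by number of samples, as in \cite{BBHLS}. We write $\|\chi\|_{L^D}$ for the norm under $\pi\otimes\pi$, and $Y_-\succeq0$ for the negative part of a symmetric matrix $Y$.

\begin{theorem}\label{th:positivity}
There is an absolute constant $H_0$ with the following property. Let $H\ge H_0$ and $D\ge H^8$ be integers, let $s,m\le e^H$, and suppose that $(m+D)\|\chi\|_{L^D}\le1/2$. Let $B(x)\succeq0$ be arbitrary $s\times s$ matrices with $\tr B(x)\le1$. Then
\[
 Y:=\bE_{x\sim\pi}\big[\Lambda_x^{\le D}B(x)\big]
 \qquad\text{satisfies}\qquad \bE\,\tr Y_-\le e^{-H}.
\]
\end{theorem}

The hypothesis is a scalar low-degree condition and the conclusion concerns matrices. An implication of this type is predicted by the pseudo-calibration conjecture \cite{RSS}; see \cite{Hsieh} for other rigorous consequences of low-degree bounds. Subsampling and square roots of dual certificates were used in \cite{HKPRSS} to compare sums of squares with spectral methods. Our proof iterates them. Averaging a positive matrix function over subsamples leaves its pairing with $Y$ unchanged. An entropy argument shows that, after a few such averages, half of its mass is the square of a function of nearly low degree. The other half is again positive, so the argument can be repeated, and the error decreases geometrically.

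\subsection{Exact feasibility}\label{sec:feasibility}

Almost positive matrices are not enough, since we assume nothing about the conditioning of \eqref{eq:lifted}. We first normalize the features. We then average the calibration over a short interval of noise levels, which produces a margin larger than all the errors.

\begin{proposition}\label{prop:feasible}
Let $K$ be a sufficiently large integer, let $s,m\le e^K$, and put $q=K^{26}$. Let $\pi$ be a finitely supported probability on unit vectors with $(m+q)\kappa_q(\pi)\le1/64$. Let $u(x)\in\bR^s$ be unit vectors with $\bE_\pi[uu^T]=I/s$. Let $a_t\sim N(0,I_d)$ and $b_t\sim N(0,1)$, $1\le t\le m$, all be independent, and put $e_t(x)=\langle a_t,x\rangle^p-b_t^p$. With probability at least $1-e^{-K}$, there is a signed measure $\nu$ on the support of $\pi$ such that
\[
 \nu[uu^T]\succ0,\qquad \nu[(e^{-K}\pm e_t)\,uu^T]\succeq0\quad(1\le t\le m).
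\]
\end{proposition}

The exact constraint $M\mu[x^{\otimes p}]=y$ is finally obtained by mixing the measures associated with $2m$ small shifts of the data.

\section{Discussion and future work}

For the three models of Section~\ref{sec:models}, neither new features nor their multiplication by the measurement constraints gains more than a power of $\log(rn/\eps)$ over the classical rates. Within this class, the search proposed in \cite{TV} for sparse and low-rank matrices with $k\le\sqrt n$ leads back to the $\ell^1$-norm.

Three limitations should be kept in mind. First, the multiplied constraints have a positive tolerance. We do not treat $\eps=0$, and the bounds become empty when $\log(1/\eps)$ is a large power of $n$. Second, the operator enters only as in \eqref{eq:admissible}. Some restriction is unavoidable, since a regularizer depending arbitrarily on $(M,y)$ could encode the solution, and we make no claim about all polynomial-time algorithms. Third, the powers of $K$ are large, and the bound in case (i) does not grow with the rank.

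Theorem~\ref{th:positivity} holds for any independent samples. It is therefore natural to look for analogues of Theorem~\ref{th:main} for entry sampling and Fourier measurements, where the margin of Proposition~\ref{prop:feasible} would need another source.

\begin{thebibliography}{99}
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3(3), 2014.
\bibitem{BHK} B.~Barak, S.~Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra, and A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.}, 48(2), 2019.
\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces}. Springer, 1976.
\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}, 2021.
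\bibitem{BCR} J.~Brown-Cohen and P.~Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911, 2019.
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~Parrilo, and A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12(6), 2012.
\bibitem{EI} A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields}, 178, 2020.
\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65(4), 2002.
\bibitem{Ghosh} M.~Ghosh, F.~G. Jeronimo, C.~Jones, A.~Potechin, and G.~Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS}, 2020.
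\bibitem{HKPRSS} S.~Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm, and D.~Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.
\bibitem{Hsieh} J.-T. Hsieh, D.~M. Kane, P.~K. Kothari, J.~Li, S.~Mohanty, and S.~Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.
\bibitem{Kliesch} M.~Kliesch, S.~J. Szarek, and P.~Jung. Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893, 2019.
\bibitem{KL} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
\bibitem{Lasserre} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11(3), 2001.
\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
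\bibitem{LiV} X.~Li and V.~Voroninski. Sparse signal recovery from quadratic measurements via convex programming. \emph{SIAM J. Math. Anal.}, 45(5), 2013.
\bibitem{MN} M.~Mendel and A.~Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES}, 119, 2014.
\bibitem{Mu} C.~Mu, B.~Huang, J.~Wright, and D.~Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870, 2013.
\bibitem{Oymak} S.~Oymak, A.~Jalali, M.~Fazel, Y.~C. Eldar, and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 61(5), 2015.
\bibitem{RSS} P.~Raghavendra, T.~Schramm, and D.~Steurer. High-dimensional estimation via sum-of-squares proofs. \emph{Proc. ICM}, 2018.
\bibitem{Richard} E.~Richard, G.~Obozinski, and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158, 2014.
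\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.
\bibitem{TV} Y.~Traonmilin and S.~Vaiter. Optimality of 1-norm regularization among weighted 1-norms for sparse recovery: a case study on how to find optimal regularizations. arXiv:1803.00773, 2018.
\end{thebibliography}

\section{Annex}

Below, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|F\|_{L^j}=(\bE\|F\|^j)^{1/j}$, and $C$ denotes absolute constants. Inequalities between explicit functions of $H$ or $K$ are meant for $H$ or $K$ larger than an absolute constant.

\subsection{Proofs for Sections 1 and \ref{sec:models}}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Put $\phi(x)=R(x^{\otimes p})$ and choose $w(x)$ such that $B(x):=\mathcal L(x^{\otimes p},\phi(x),w(x))\succeq0$. Let $v(x)$ list the entries of $B(x)^{1/2}$. For each vector $\xi$, the function $\xi^TB\xi$ is a sum of squares of linear forms in $v$. Hence an admissible $\mu$ satisfies
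\[
 \mathcal L(\mu[x^{\otimes p}],\mu[\phi],\mu[w])=\mu[B]\succeq0,
\]
which gives $R(\mu[x^{\otimes p}])\le\mu[\phi]$. If $x_0^{\otimes p}$ is the only solution of \eqref{eq:classical}, every feasible $\mu$ therefore has $\mu[\phi]\ge\phi(x_0)$, and equality forces $\mu[x^{\otimes p}]=x_0^{\otimes p}$. The Dirac mass at $x_0$ is feasible and attains this value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:models}]
We may assume $m\le d$, since otherwise the bounds are trivial. Let $K'$ be the smallest integer at least $\max(K,K_0)$, and put $q=(8K')^{26}\le CK^{26}$.

Suppose that we have two finitely supported probabilities on unit vectors of $\Sigma$, with mutually orthogonal supports and with $\kappa_q\le\kappa$. Let $x_0$ maximize $\phi$ over the union of the supports, and let $\pi$ be the probability whose support does not contain $x_0$. Since $x_0$ is recovered with probability at least $1/2$, Theorem~\ref{th:main} shows that \eqref{eq:hyp} fails. As $m+q\le2mq$, we obtain
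\begin{equation}\label{eq:mlower}
 m\ge 1/(256\,q\kappa).
\end{equation}

For (i) and (ii), let $k'=\min(k,\lfloor\sqrt{n/2}\rfloor)$, so that $k'^2\ge\min(k^2,n/8)$. Take $k'$ disjoint blocks of $k'$ coordinates. Choose one coordinate uniformly in each block, and let $\xi$ equal $1/\sqrt{k'}$ on the chosen coordinates and $0$ elsewhere. For two independent copies, $Z=k'\langle\xi,\xi'\rangle$ is binomial with parameters $k'$ and $1/k'$. From $\bE e^Z\le e^{e-1}$ and $Z^j\le(j/e)^je^Z$ we get $\|Z\|_{L^j}\le j$ for $j\ge2$. Take $x=\xi\xi^T$ in (i) and $x=\xi$ in (ii). In both cases $\langle x,x'\rangle^p=\langle\xi,\xi'\rangle^2$, so $\kappa_q\le(2q/k')^2$. Since $2k'^2\le n$, a second copy of the construction fits on disjoint coordinates. Now \eqref{eq:mlower} gives $m\ge k'^2/(1024q^3)$.

For (iii), let $\xi$ be a normalized vector of independent random signs on $n'=\lfloor n/2\rfloor$ coordinates, and let $x=\xi^{\otimes L}$. Khintchine's inequality gives $\kappa_q\le(Lq/n')^{L/2}$. Again a second copy fits on disjoint coordinates, and \eqref{eq:mlower} concludes.
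\end{proof}

\subsection{Proofs for Section~\ref{sec:positivity}}

\subsubsection{Subsampling}

We consider functions on $\Omega^N$ with values in real symmetric $s\times s$ matrices. Such a function is \emph{exchangeable} if it is invariant under permutations of the samples. Its Hoeffding decomposition is the orthogonal sum $F=\sum_jF_j$, where
\[
 F_j=\sum_{|J|=j}\ \sum_{J'\subset J}(-1)^{|J\setminus J'|}\,\bE[F\mid\omega_{J'}].
\]
We say that $F$ has degree at most $i$ if $F_j=0$ for $j>i$. Equivalently, $F$ is a sum of functions that each depend on at most $i$ samples. For $N\le N'$ and $F$ exchangeable, define an exchangeable function on $\Omega^{N'}$ by
\[
 (\sS F)(\omega)=\binom{N'}{N}^{-1}\sum_{|J|=N}F(\omega_J).
\]
The first lemma is the classical variance computation for $U$-statistics.

\begin{lemma}\label{lem:decay}
If $F\in L^2$ is exchangeable, then $\|(\sS F)_j\|_{L^2}^2\le(N/N')^j\|F_j\|_{L^2}^2$.
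\end{lemma}

\begin{proof}
For $j>N$ both sides vanish. For $j\le N$, exchangeability gives $F_j=\sum_{|J|=j}f(\omega_J)$ with a single kernel $f$, and the terms are orthogonal. Put $\beta=\binom Nj/\binom{N'}j\le(N/N')^j$. Then $(\sS F)_j=\beta\sum_J f(\omega_J)$, the sum being over the $j$-subsets of $\{1,\dots,N'\}$. Its squared norm is $\beta\|F_j\|_{L^2}^2$.
\end{proof}

For $F\succeq0$, put $\Ent(F)=\bE\,\tr(F\log F)$.

\begin{lemma}\label{lem:square}
Let $F\succeq0$ be bounded and exchangeable, and let $G=\sS(F^{1/2})$. Then
\[
 \sS F-G^2\succeq0,\qquad \bE\,\tr(\sS F-G^2)\le\Ent(F)-\Ent(\sS F).
\]
\end{lemma}

\begin{proof}
Fix $\omega\in\Omega^{N'}$. Write $X_J=F(\omega_J)$ and $Z=\sS F(\omega)$, and let $\operatorname{av}$ denote the average over $J$. Then $Z-G^2=\operatorname{av}(X_J^{1/2}-G)^2\succeq0$.

For $\alpha\ge0$ and $\beta>0$, the inequality $\log t\le t-1$ at $t=\sqrt{\beta/\alpha}$ gives
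\[
 \alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2,
\]
the case $\alpha=0$ being an equality. Apply this to each pair of eigenvalues of $X_J$ and $Z$, and sum with the squared inner products of the eigenvectors as weights. Since $\ker Z\subset\ker X_J$, we may work on the range of $Z$. We get
\[
 \tr(X_J\log X_J-X_J\log Z-X_J+Z)\ge\|X_J^{1/2}-Z^{1/2}\|^2 .
\]
The average of the left side is $\operatorname{av}\tr(X_J\log X_J)-\tr(Z\log Z)$. The average of the right side is at least $\operatorname{av}\|X_J^{1/2}-G\|^2=\tr(Z-G^2)$. Take expectations.
\end{proof}

To approximate $G^2$ in $L^2$, we need to approximate $G$ in $L^4$. Hypercontractivity is not available on a general product space. We use analytic continuation of the noise operator instead, in the spirit of \cite{MN,EI}.

\begin{lemma}\label{lem:approx}
Let $0<\theta\le1$, and let $G$ on $\Omega^N$ satisfy $\|G\|_{L^\infty}\le1$ and $\sum_je^{2\theta j}\|G_j\|_{L^2}^2\le1$. For each integer $i\ge1$ there is $P\in L^4$ of degree at most $i$ with
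\[
 \|G-P\|_{L^4}\le2^{-i\theta^2/(16\log^2(4N))}.
\]
\end{lemma}

\begin{proof}
For complex $w$, put $G(w)=\sum_{j\le N}e^{-j\theta(\cosh w-1)}G_j$, so that $G(0)=G$. For real $w$, this is the average of $G$ obtained by resampling each coordinate independently with probability $1-e^{-\theta(\cosh w-1)}$. Hence $\|G(w)\|_{L^\infty}\le1$ on the real axis. On the strip $|\operatorname{Im}w|\le\pi/2$ we have $\operatorname{Re}\cosh w\ge0$, so $G(w)$ is uniformly bounded there and $\|G(w)\|_{L^2}\le1$. Complex interpolation between $L^\infty$ and $L^2$ \cite[Section 5.1]{BL} gives $\|G(w)\|_{L^4}\le1$ on the lines $\operatorname{Im}w=\pm\pi/4$.

The functions of degree at most $i$ form a closed subspace of $L^4$. The distance from $G$ to this subspace is attained. By the Hahn--Banach theorem it equals $\bE\,\tr(\Psi G)$ for some $\Psi$ in the unit ball of $L^{4/3}$ that annihilates the subspace. Put
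\[
 g(w)=\bE\,\tr(\Psi G(w))=\sum_{j>i}e^{-j\theta(\cosh w-1)}\,\bE\,\tr(\Psi G_j).
\]
Define $W>0$ by $\theta(\cosh W/\sqrt2-1)=\log(4N)$, and consider the rectangle $|\operatorname{Re}w|\le W$, $|\operatorname{Im}w|\le\pi/4$. On its horizontal sides, $|g|\le1$ and $\operatorname{Re}\cosh2w=0$. On its vertical sides, $\operatorname{Re}\cosh2w\le\cosh2W$, and the bound $\|G_j\|_{L^\infty}\le(2N)^j$ gives $|g|\le\sum_{j>i}2^{-j}=2^{-i}$. The maximum principle applied to $g(w)\,2^{i\cosh(2w)/\cosh(2W)}$ yields $|g(0)|\le2^{-i/\cosh2W}$. Finally,
\[
 \cosh2W\le4\big(1+\log(4N)/\theta\big)^2\le16\log^2(4N)/\theta^2 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:positivity}}

\emph{The functional.} For any sample size $N$, define $Y_N$ as $Y$ with $N$ samples in place of $m$. For $F$ on $\Omega^N$, put $\Phi(F)=\bE\,\tr(FY_N)$. The products indexed by different sets $J$ are orthogonal, so
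\begin{equation}\label{eq:norm}
 \|Y_N\|_{L^2}^2=\sum_{j\le D}\binom Nj\bE_{x,x'}\big[\tr(B(x)B(x'))\,\chi(x,x')^j\big]\le\exp(N\|\chi\|_{L^D}).
\end{equation}
For sample sizes up to $2(m+D)$, the functional has three properties.
\begin{enumerate}
\item[(a)] $|\Phi(F)|\le2\|F\|_{L^2}$. This follows from \eqref{eq:norm}.
\item[(b)] $\Phi(\sS F)=\Phi(F)$ for exchangeable $F$. Indeed $\bE[Y_{N'}\mid\omega_J]=Y_N(\omega_J)$ when $|J|=N$.
\item[(c)] $\Phi(P^2)\ge0$ if $P\in L^4$ has degree at most $D/2$. Indeed $P^2\in L^2$ has degree at most $D$, so the truncation may be removed:
\[
 \Phi(P^2)=\bE_x\,\bE\Big[\tr(P^2B(x))\prod_{t\le N}\ell_x(\omega_t)\Big]\ge0.
\]
\end{enumerate}

\emph{The sample sizes.} Let $T=126H^2$ and $N_0=T(\lfloor m/T\rfloor+1)$. For $0\le i\le T$, let $N_i=N_0(1+i/T)$. These are integers between $m$ and $2(m+T)\le2(m+D)$. They satisfy $\log(4N_i)\le2H$ and
\[
 N_i/N_{i+1}\le e^{-2\theta},\qquad\theta:=1/(4T).
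\]
A \emph{step} is an application of $\sS$ from $N_i$ to $N_{i+1}$.

\emph{One round.} Let $F\succeq0$ be exchangeable on $\Omega^{N_i}$, with $i\le T-14H$. Suppose that $\tr F\le1$ everywhere and that the mass $w=\bE\,\tr F$ is at least $e^{-6H}$. Steps preserve these properties of $F$, its mass, and $\Phi(F)$. Since the eigenvalues lie in $[0,1]$, Jensen's inequality gives
\[
 0\ge\Ent(F)\ge w\log(w/s)\ge-7Hw,
\]
and the same holds after each step. Hence one of the next $14H$ steps lowers the entropy by at most $w/2$. Let $F'$ be the function just before this step, and put
\[
 G=\sS(F'^{1/2}),\qquad F''=\sS F'-G^2 .
\]
By Lemma~\ref{lem:square}, $F''\succeq0$ has mass at most $w/2$. It is exchangeable and $\tr F''\le1$. By (b), $\Phi(F)=\Phi(G^2)+\Phi(F'')$.

Since $\|F'^{1/2}\|^2=\tr F'\le1$, Lemma~\ref{lem:decay} shows that $G$ satisfies the hypotheses of Lemma~\ref{lem:approx}. Thus there is $P$ of degree at most $D/2$ with
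\[
 \|G-P\|_{L^4}\le e^{-D/(CH^6)}\le e^{-4H}.
\]
Writing $G^2-P^2=G(G-P)+(G-P)P$, we get $\|G^2-P^2\|_{L^2}\le3e^{-4H}$. By (a) and (c),
\begin{equation}\label{eq:round}
 \Phi(F)\ge\Phi(F'')-6e^{-4H}.
\end{equation}

\emph{Iteration.} Let $F$ be $1/s$ times the projection onto the negative eigenspace of $Y$. It is exchangeable, $\tr F\le1$, and $\bE\,\tr Y_-=-s\Phi(F)$. Pass to sample size $N_0$ by applying $\sS$, and perform rounds until the mass falls below $e^{-6H}$. At most $9H$ rounds are needed, so the $T=9H\cdot14H$ available steps suffice. The last function has $L^2$ norm at most $e^{-3H}$, because $\|F\|^2\le\tr F$ when $F\succeq0$ and $\tr F\le1$. By \eqref{eq:round} and (a),
\[
 \bE\,\tr Y_-\le e^H\big(54He^{-4H}+2e^{-3H}\big)\le e^{-H}.
\]
This proves the theorem. \qed

\subsection{Proofs for Section~\ref{sec:feasibility}}

The margin comes from a standard estimate of Remez type.

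\begin{lemma}\label{lem:remez}
Let $f$ be a polynomial with $f(0)=1$ and $|f(z)|\le A$ for $|z|\le4$. On any subinterval of $[0,1]$ of length $\delta$, the mean of $|f|$ is at least $A^{-2}(\delta/6e)^{\log_2A}$.
\end{lemma}

\begin{proof}
By Jensen's formula, $f$ has at most $\log_2A$ zeros $z_j$ in $|z|<2$. Divide $f$ by the Blaschke factors $2(z-z_j)/(4-\bar z_jz)$. The quotient $g$ has no zero in this disc, and satisfies $|g|\le A$ there and $|g(0)|\ge1$. Harnack's inequality for $\log(A/|g|)$ gives $|g|\ge A^{-2}$ on $|z|\le1$. There each factor has modulus at least $|z-z_j|/3$. The mean of $\log|z-z_j|$ on an interval of length $\delta$ is at least $\log(\delta/2e)$. This bounds the mean of $\log|f|$ from below, and concavity of the logarithm concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
Put
\[
 \eta=e^{-K},\quad \delta=e^{-4K},\quad H=K^3,\quad D=H^8+1,\quad
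 \kappa=\kappa_q(\pi),\quad \zeta=|\langle x,x'\rangle|^p .
\]
Note that $q\ge7KD$ and $2\kappa\le1/e$. The parameter $\rho$ ranges over $[1-2\delta,1-\delta]$, and a bar denotes the mean over this interval.

\emph{Step 1: the densities.} A sample is $\omega=(a,b)$. Let $h_i$ be the orthonormal Hermite polynomials. For $|\tau|<1$, Mehler's formula reads
\begin{equation}\label{eq:mehler}
 \mathcal M_\tau(\alpha,b):=\sum_{i\ge0}\tau^ih_i(\alpha)h_i(b)
 =\frac1{\sqrt{1-\tau^2}}\exp\Big(\frac{b^2}2-\frac{(b-\tau\alpha)^2}{2(1-\tau^2)}\Big).
\end{equation}
Put $\tau=\rho^{1/p}$ and $\alpha=\langle a,x\rangle$. Take $\ell_x=\mathcal M_\tau(\alpha,b)$ if $p=1$, and $\ell_x=\frac12(\mathcal M_\tau(\alpha,b)+\mathcal M_\tau(-\alpha,b))$ if $p=2$. In both cases $\ell_x$ is a probability density and
\begin{equation}\label{eq:series}
 \ell_x=\sum_{i\ge0}\rho^i\,h_{pi}(\langle a,x\rangle)\,h_{pi}(b).
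\end{equation}
Since $\bE[h_j(\langle a,x\rangle)h_j(\langle a,x'\rangle)]=\langle x,x'\rangle^j$, we have $\chi=\sum_{i\ge1}(\rho^2\langle x,x'\rangle^p)^i$. Thus $|\chi|\le1/\delta$ always, and $|\chi|\le2\zeta$ when $\zeta\le1/2$. As $\bP(\zeta>1/2)\le(2\kappa)^q$,
\[
 \|\chi\|_{L^D}\le2\kappa+\delta^{-1}(2\kappa)^{q/D}\le4\kappa .
\]
Theorem~\ref{th:positivity} therefore applies for every $\rho$, both with $(m,D)$ and with $(m-1,D-1)$. We define
\[
 \nu(x)=\pi(x)\,\overline{\Lambda_x^{\le D}},\qquad X(\rho)=\bE_x[\Lambda_x^{\le D}uu^T].
\]
Then $\nu[uu^T]=\overline X$, and
\begin{equation}\label{eq:Xneg}
 \bE\,\tr X(\rho)_-\le e^{-H}.
\end{equation}

\emph{Step 2: expansion in $\rho$.} By \eqref{eq:series}, $X(\rho)=\sum_{i\ge0}\rho^iC_i$ in $L^2$, where $C_0=I/s$ and the $C_i$ do not depend on $\rho$. Here $C_i$ is a sum over the multi-indices in $\mathbb N^m$ with sum $i$ and at most $D$ nonzero entries. Let $n_i\le m^i$ be their number. Terms with different multi-indices are orthogonal, so $\|C_i\|_{L^2}^2\le n_i\bE\zeta^i$.

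Let $Q(z)=\sum_{i\le q}z^iC_i$. Since $\bE\zeta^i\le\kappa^q$ for $i>q$,
\begin{equation}\label{eq:tail}
 \|X(\rho)-Q(\rho)\|_{L^2}^2\le\kappa^q\sum_in_i\rho^{2i}
 \le\kappa^q\sum_{j\le D}(m/\delta)^j\le e^{-q+6KD}\le e^{-2H}.
\end{equation}
For $i\le q$ we have $\|C_i\|_{L^2}\le(m\kappa)^{i/2}\le8^{-i}$. Hence
\begin{equation}\label{eq:disc}
 \bE\max_{|z|\le4}\|Q(z)\|\le2 .
\end{equation}

\emph{Step 3: the multiplied constraints.} Fix $t$ and a sign, and put
\[
 \gamma(x)=\eta/2\pm e_t(x),\qquad Z(\rho)=\bE_x[\Lambda_x^{\le D}\gamma\,uu^T].
\]
We claim that, if $|b_t|\le K$, then for every $x$
\begin{equation}\label{eq:pointwise}
 \ell_x(\omega_t)\gamma(x)_+\le e^{K^2},\qquad \ell_x(\omega_t)\gamma(x)_-\le e^{-H}.
\end{equation}
For $p=2$ the residual is even in $\alpha$, so it is enough to treat $\mathcal M_\tau(\alpha,b_t)$. Put $\lambda=(b_t-\tau\alpha)/\sqrt{1-\tau^2}$. Since $\delta\le1-\tau^2\le4\delta$, we have $|\alpha-b_t|\le C\sqrt\delta(1+|\lambda|)$. Together with \eqref{eq:mehler}, this gives
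\[
 |e_t|\le CK\sqrt\delta\,(1+\lambda^2),\qquad
 \mathcal M_\tau(\alpha,b_t)\le\delta^{-1/2}e^{K^2/2}e^{-\lambda^2/2}.
\]
The first bound in \eqref{eq:pointwise} follows. If $\gamma<0$, then $|e_t|>\eta/2$, which forces $\lambda^2\ge e^K/(CK)$. The second bound follows.

Let $\omega'$ denote the samples other than $\omega_t$. We have
\[
 \Lambda_x^{\le D}(\omega)=\ell_x(\omega_t)\Lambda_x^{\le D-1}(\omega')+\Lambda_x^{D}(\omega').
\]
Accordingly $Z=Z_1-Z_2+Z_3$, where
\begin{align*}
 Z_1&=\bE_x[\Lambda_x^{\le D-1}(\omega')\,\ell_x(\omega_t)\gamma_+\,uu^T],\\
 Z_2&=\bE_x[\Lambda_x^{\le D-1}(\omega')\,\ell_x(\omega_t)\gamma_-\,uu^T],\\
 Z_3&=\bE_x[\Lambda_x^{D}(\omega')\,\gamma\,uu^T].
\end{align*}
Condition on a value of $\omega_t$ with $|b_t|\le K$. By \eqref{eq:pointwise} and Theorem~\ref{th:positivity}, $\tr(Z_1)_-$ has conditional mean at most $e^{K^2-H}$. By \eqref{eq:pointwise} and \eqref{eq:norm}, $\|Z_2\|$ has conditional mean at most $2e^{-H}$. Without conditioning, $\bE\gamma(x)^2\le C$ for each $x$, so
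\[
 \|Z_3\|_{L^2}^2\le C\binom{m-1}D\|\chi\|_{L^D}^D\le C(4m\kappa)^D\le e^{-2H}.
\]
Put $\Delta_{t,\pm}=\tr(Z_1)_-+\|Z_2\|+\|Z_3\|$. We have shown that
\begin{equation}\label{eq:Zneg}
 Z\succeq-\Delta_{t,\pm}I,\qquad \bE[\mathbf 1_{|b_t|\le K}\,\Delta_{t,\pm}]\le(e^{K^2}+3)e^{-H}.
\end{equation}

\emph{Step 4: the margin.} Average \eqref{eq:Xneg}, \eqref{eq:tail} and \eqref{eq:Zneg} over $\rho$. By Markov's inequality, \eqref{eq:disc} and the Gaussian tail bound, the following hold together with probability at least $1-e^{-K}$:
\[
 \max_t|b_t|\le K,\qquad \max_{|z|\le4}\|Q(z)\|\le e^{2K},\qquad
 \overline{\|X-Q\|}+2\,\overline{\tr X_-}+\sum_{t,\pm}\overline{\Delta_{t,\pm}}\le e^{-H/2}.
\]
Fix such an outcome and a unit vector $\xi\in\bR^s$. Lemma~\ref{lem:remez} applies to $f=s\,\xi^TQ\xi$ with $A=e^{3K}$, and gives $\overline{|\xi^TQ\xi|}\ge e^{-19K^2}$. Hence
\[
 \xi^T\overline X\xi\ge\overline{|\xi^TQ\xi|}-\overline{\|X-Q\|}-2\,\overline{\tr X_-}\ge e^{-20K^2}.
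\]
Thus $\nu[uu^T]\succeq e^{-20K^2}I$. Finally, for each $t$ and each sign,
\[
 \nu[(\eta\pm e_t)uu^T]=\tfrac\eta2\,\overline X+\overline Z
 \succeq\big(\tfrac12e^{-K-20K^2}-e^{-K^3/2}\big)I\succeq0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We normalize the features by a well-known variant of Forster's transform \cite{Forster}.

\begin{lemma}\label{lem:forster}
Let $\pi$ be a finitely supported probability, and let $v$ be a nowhere vanishing map into $\bR^r$. There are a set $S$ with $\pi(S)\ge1/r$, an integer $s\le r$, a linear map $U:\bR^s\to\bR^r$, numbers $\lambda(x)>0$ and unit vectors $u(x)\in\bR^s$ such that
\[
 v(x)=\lambda(x)\,Uu(x)\quad(x\in S),\qquad \bE_\pi[uu^T\mid S]=I/s .
\]
\end{lemma}

\begin{proof}
Among the nonzero subspaces $V$ that maximize $\pi\{v\in V\}/\dim V$, choose one of smallest dimension $s$. Put $S=\{v\in V\}$, so that $\pi(S)\ge1/r$. Condition on $S$ and identify $V$ with $\bR^s$. Every subspace of dimension $0<j<s$ now has probability less than $j/s$.

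We minimize $\bE\log(v^T\Gamma v)$ over $\Gamma\succ0$ with $\det\Gamma=1$. To see that the minimum is attained, take a sequence of such matrices tending to infinity, with eigenvalues $e^{t_1}\ge\dots\ge e^{t_s}$. After extraction, their eigenvectors converge to an orthonormal basis. Let $j(x)$ be the index of the first nonzero coordinate of $v(x)$ in this basis. Then $\log(v^T\Gamma v)\ge t_{j(x)}-O(1)$. Since $\sum_jt_j=0$,
\[
 \bE\,t_{j(x)}=\sum_{j<s}(t_j-t_{j+1})\Big(\frac{s-j}s-\bP(j(x)>j)\Big).
\]
The second factors are fixed and positive, and $t_1-t_s\to\infty$, so this tends to infinity.

At a minimizer, $\bE[vv^T/(v^T\Gamma v)]=\Gamma^{-1}/s$. Take $U=\Gamma^{-1/2}$, $\lambda=\|\Gamma^{1/2}v\|$ and $u=\Gamma^{1/2}v/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
On the support of $\pi$, put
\[
 \tilde v(x)=\big(1,\ v(x),\ \sqrt{\phi(x_0)-\phi(x)}\big)\in\bR^{r+2}.
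\]
Apply Lemma~\ref{lem:forster} to $\tilde v$, and let $\pi'$ be $\pi$ conditioned on $S$. Then $\kappa_q(\pi')\le(r+2)^{2/q}\kappa_q(\pi)\le2\kappa_q(\pi)$. The variables $b_t=\langle a_t,x_0\rangle$ are standard Gaussian and independent of all the $\langle a_{t'},x\rangle$ with $x\in S$, and $y_t=b_t^p$. So Proposition~\ref{prop:feasible} applies to $\pi'$, with $8K$ in place of $K$.

Let $\nu$ be the measure that it provides. The signed measure $\nu/\lambda^2$ satisfies
\[
 (\nu/\lambda^2)[g\,\tilde v\tilde v^T]=U\,\nu[g\,uu^T]\,U^T
\]
for every function $g$. Its mass is the first diagonal entry of $U\nu[uu^T]U^T$. This entry is positive, because the first row of $U$ is nonzero. After normalization we conclude that, with probability at least $1-e^{-8K}$, there is a signed measure $\mu$ on $S$ with
\begin{equation}\label{eq:good}
 \mu[1]=1,\qquad\mu[\tilde v\tilde v^T]\succeq0,\qquad
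 \mu[(e^{-8K}\pm e_t)\,\tilde v\tilde v^T]\succeq0\quad(1\le t\le m).
\end{equation}
The last and first diagonal entries show that $\mu[\phi]\le\phi(x_0)$ and $|\mu[e_t]|\le e^{-8K}$.

It remains to make the mean residuals vanish. Let $\sigma=e^{-6K}$, and let $\mathbf 1_t$ be the $t$-th basis vector of $\bR^m$. The laws of $b^p$ and $b^p\pm\sigma$ are at total variation distance at most $\sqrt\sigma$. This is clear for $p=1$. For $p=2$ the density is decreasing on $(0,\infty)$, so the distance equals $\bP(b^2\le\sigma)\le\sqrt\sigma$. Hence, outside an event of probability at most
\[
 2m(e^{-8K}+\sqrt\sigma)\le e^{-K},
\]
each of the $2m$ data vectors $y\pm\sigma\mathbf 1_t$ has a measure $\mu_{t,\pm}$ that satisfies \eqref{eq:good} for its own residuals.

Since $\sigma+e^{-8K}\le\eps$, each $\mu_{t,\pm}$ is admissible for the original data. Its vector of mean residuals $z_{t,\pm}=M\mu_{t,\pm}[x^{\otimes p}]-y$ satisfies
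\[
 \|z_{t,\pm}\mp\sigma\mathbf 1_t\|_\infty\le e^{-8K}.
\]
Given a nonzero $\xi\in\bR^m$, choose $t$ with $|\xi_t|=\|\xi\|_\infty$ and the sign opposite to that of $\xi_t$. Then
\[
 \langle\xi,z_{t,\pm}\rangle\le(-\sigma+me^{-8K})\|\xi\|_\infty<0 .
\]
By the separation theorem, $0$ is a convex combination of the $z_{t,\pm}$. The same combination of the $\mu_{t,\pm}$ is feasible for \eqref{eq:lifted}, is carried by the support of $\pi$, and has cost at most $\phi(x_0)$.
\end{proof}

\end{document}
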